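# Exact Greedy Detection Without Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy change-point detection is orthogonal matching pursuit over step functions. Without noise, it finds $K$ changes in $K$ iterations however close they are, although neighboring steps are almost collinear. We determine how far this property extends. A dictionary of linearly independent atoms is called $K$-exact if every noiseless combination of at most $K$ atoms is recovered with no wrong selection. First, on any metric space $(\Theta,\rho)$, atoms with correlations $\exp(-\rho^p)$ are $K$-exact as soon as $p\le 1/(11K)$. For continuous radial correlations on $\mathbb R^d$, $d\ge3$, the order $1/K$ of this exponent is optimal. Second, a compact metric space of locations carries a continuous dictionary that is $K$-exact for all $K$ if and only if its topological dimension is at most one. Third, when the least squares criterion is whitened by a nonsingular stationary covariance, greedy detection of mean-shifts is exact for all signal lengths if and only if the autocovariance is convex. For changes in slope, no weighting makes it exact on long signals. Stability under small noise is also studied.**

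***Index Terms*—Change-point detection, orthogonal matching pursuit, exact recovery, maximum principle, topological dimension.**

## I. Introduction

Many signals are explained by a few events at unknown locations: mean-shifts in a time series, spikes in a recording, point sources in an image. A greedy method selects the location that best matches the signal, projects out its contribution, and starts again. This is orthogonal matching pursuit (OMP) [2]. A selection is never revised, so the method depends on each selection being right while the other events are still unexplained.

The usual guarantees require weakly correlated atoms [3] or well-separated locations [4], [5]. Change-point detection is a remarkable exception. Truong, Oudre and Vayatis [1] apply OMP to step functions with amplitudes in a reproducing kernel Hilbert space. Adjacent steps can have correlation $1-\mathcal O(1/T)$, where $T$ is the signal length. Yet they prove that, until the true number of changes is reached, every estimate of their algorithm `gkCPD` is asymptotically close to a true change. This work asks which other detection problems share this behavior.

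### A. Problem Formulation

*1) Model:* Let $\Theta$ be a set of locations. A *dictionary* is a linearly independent family of atoms $(a_\theta)_{\theta\in\Theta}$ in a real Hilbert space $E$. Its Gram kernel is $G(x,y):=\langle a_x|a_y\rangle$. Amplitudes belong to a nonzero real Hilbert space $\mathcal H$. We observe

$$Y=\sum_{s\in S}a_s\otimes\delta_s+\varepsilon\ \in E\otimes\mathcal H,\tag{1}$$

where $S\subset\Theta$ is finite and nonempty and all $\delta_s\neq0$. The correlation $\langle Y|a_\theta\rangle\in\mathcal H$ is defined by $\langle v\otimes\delta|a_\theta\rangle=\langle v|a_\theta\rangle\delta$. The noise level is $\eta:=\sup_\theta\|\langle\varepsilon|a_\theta\rangle\|$.

*2) Greedy detection:* Starting from $Y^{(0)}=Y$, iteration $k$ computes

$$\hat\theta_k\in\arg\max_{\theta\in\Theta}\|\langle Y^{(k-1)}|a_\theta\rangle\|,\qquad Y^{(k)}=Y-P_kY,\tag{2}$$

where $P_k$ is the orthogonal projection onto $\operatorname{span}(a_{\hat\theta_1},\dots,a_{\hat\theta_k})\otimes\mathcal H$. The maximal score in (2) is denoted $\beta_k$. Atoms usually have unit norm, and rescaling them amounts to weighting the score. With $\Theta=\{1,\dots,T-1\}$ and centered unit-norm steps, (2) is `gkCPD`.

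**Definition 1.** A dictionary is *$K$-exact* if, for every signal (1) with $\varepsilon=0$ and $|S|\le K$, the maxima in (2) are attained and the first $|S|$ iterations return $S$, however ties are broken. It is *exact* if it is $K$-exact for all $K$.

No condition is placed on the spacing of the events or on their relative amplitudes.

### B. Related Work

The analysis of binary segmentation rests on the fact that the noiseless cumulative sum statistic peaks at a true change [6], [7]. The corresponding statement for changes in slope is false for ordinary least squares [8].

For a fixed support, the success of OMP is governed by Tropp's exact recovery condition [3], which extends to vector amplitudes [9]. The closest work to ours is that of Elvira, Gribonval, Soussen and Herzet [10]. They show that a family of kernels built from completely monotone functions is exact on the real line. In $\mathbb R^d$, under an additional assumption, they recover $K$ atoms within $K^d$ iterations. Recovery in $K$ iterations then requires a further condition on the support, such as a minimum separation.

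Our tools come from potential theory. Diagonal dominance of an inverse Gram matrix is known to govern the Lasso path [11]. It holds for strictly ultrametric matrices and is tied to maximum principles for Markov chains [12]. Powers of order $1/n$ of an $n$-point metric were studied by Deza and Maehara [13] for the purpose of Euclidean embedding. We also use the contraction property of Dirichlet forms [14], approximation by electrical networks as in the analysis of fractals [15], and a local form of Foster's theorem [16], [17]. Theorem 2 below is similar in spirit to Mairhuber's topological obstruction to Chebyshev systems [18].

### C. Contributions

We show that recovery of $K$ noiseless events in $K$ iterations, without separation, is possible in every dimension for explicit radial dictionaries that depend on $K$. From dimension three on, we find the optimal order of their regularity (Theorem 1). We then characterize the compact metric spaces on which one continuous dictionary works for all $K$ (Theorem 2). Finally, we characterize the stationary time series models for which greedy detection is exact (Theorem 3). To our knowledge, these three results are new.

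## II. The Greedy Approach as a Maximum Principle

### A. Reduction to the Gram Kernel

For a finite set $S$, let $G_S$ be the Gram matrix of its atoms and $G_{S,\theta}:=(G(s,\theta))_{s\in S}$. Define

$$\lambda(\theta|S):=G_S^{-1}G_{S,\theta},\qquad C_S(x,y):=G(x,y)-\sum_{t\in S}\lambda_t(x|S)G(t,y).$$

The vector $\lambda(\theta|S)$ holds the coefficients of the projection of $a_\theta$ onto the atoms of $S$, and $C_S$ is the Gram kernel of the residual atoms. By block inversion, for $y\notin S$,

$$\text{row } y\text{ of }G_{S\cup\{y\}}^{-1}\ \text{ equals }\ \big(-\lambda(y|S),\,1\big)/C_S(y,y).\tag{3}$$

The next lemma is the condition of [3], [9], imposed on all supports at once.

**Lemma 1.** *The following are equivalent.*

1. *The dictionary is $K$-exact.*
2. *$\|\lambda(\theta|S)\|_1<1$ whenever $|S|\le K$ and $\theta\notin S$.*
3. *For $|F|\le K+1$, the matrix $Q=G_F^{-1}$ satisfies $Q_{xx}>\sum_{y\ne x}|Q_{xy}|$ for all $x\in F$.*

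*Proof.* Items 2 and 3 are equivalent by (3).

Assume item 2, and suppose that a proper subset $A$ of $S$ has been selected. The residual is a nonzero combination of the atoms of $S$. Its correlation $f$ therefore vanishes on $A$, does not vanish identically on $S$, and satisfies $f(\theta)=\sum_s\lambda_s(\theta|S)f(s)$. Hence $\|f\|$ attains its maximum, and does so only on $S\setminus A$.

Conversely, suppose $\|\lambda(\theta|S)\|_1\ge1$. Let $\sigma\in\{\pm1\}^S$ hold the signs of $\lambda(\theta|S)$, and take the amplitudes $G_S^{-1}\sigma$ times a unit vector of $\mathcal H$. The initial score is $1$ on $S$ and at least $1$ at $\theta$. This contradicts $K$-exactness. ∎

### B. Heuristics

When the weights are nonnegative, $\lambda_s(\theta|S)$ can be read as the probability that a killed random walk started at $\theta$ first meets $S$ at $s$. The correlation is then harmonic away from the events, so its norm peaks at one of them. For `gkCPD`, the walk moves between neighboring samples.

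On a continuum, the walk must be able to hit single points. Brownian motion does so on a graph but not in the plane, which suggests Theorem 2. For bounded $K$, only small configurations matter. A small power of any metric is nearly a tree metric on such configurations, which suggests Theorem 1.

## III. Theoretical Analysis

*1) Technical Assumptions:* A dictionary on a metric space is *continuous* if $\theta\mapsto a_\theta$ is continuous. A compact metric space has *dimension at most one* if it has finite open covers by arbitrarily small sets, with no point in more than two of them. Finite graphs, the Sierpiński carpet and the Menger sponge qualify. A space that contains a square does not.

For $0<p\le2$, the kernel $\exp(-|x-y|^p)$ is strictly positive definite on $\mathbb R^d$ [19], so it is the Gram kernel of a continuous unit-norm dictionary. Its atoms can be taken to be the translates of a single function.

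*2) Main Results:* The first result concerns a bounded number of events.

**Theorem 1.** *In (a) and (b), let $(\Theta,\rho)$ be a metric space, and consider a dictionary with $G=\exp(-\rho^p)$, $p>0$.*

*(a) If $p\le1/(11K)$, the dictionary is $K$-exact.*

*(b) Suppose that $p\le1/(22K)$, that $\Theta$ has diameter at most $1$, and that $|S|\le K$. For every noise $\varepsilon$, each location selected at an iteration $k\le K$ with $\beta_k>0$ satisfies*

$$\min_{s\in S}\rho(\hat\theta_k,s)\le\big(16K\eta/\beta_k\big)^3.$$

*(c) Let $d\ge3$ and $K\ge2$. If a dictionary on $\mathbb R^d$ with $G(x,y)=\kappa(|x-y|)$ is $K$-exact, where $\kappa$ is continuous and $\kappa(0)=1$, then for some $c>0$,*

$$1-\kappa(r)\ge c\,r^{6/(K-1)}\qquad(0<r<1).$$

*In particular, $\exp(-|x-y|^p)$ is not $K$-exact when $p>6/(K-1)$.*

The constants in (a) and (b) depend neither on the dimension nor on the spacing. By (c), radial atoms must become rougher as $K$ grows. The second result shows that, beyond dimension one, no continuous dictionary of any form serves all $K$.

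**Theorem 2.** *Let $\Theta$ be a nonempty compact metric space.*

*(a) If $\Theta$ carries a continuous exact dictionary, with atoms of any norms, then it has dimension at most one.*

*(b) If $\Theta$ has dimension at most one, it carries a continuous exact dictionary of unit-norm atoms.*

Thus every continuous dictionary indexed by a square has a noiseless signal on which OMP can make a wrong selection. In the other direction, loops, branching and fractal structure are no obstacle.

Exactness also implies that all events are located consistently when the noise vanishes.

**Proposition 1.** *Consider a continuous $K$-exact dictionary on a compact metric space. Fix $S$ and the amplitudes, with $|S|\le K$. As $\eta\to0$, the output of $|S|$ iterations converges to $S$ in Hausdorff distance.*

*Proof.* Take any sequence of runs with $\eta\to0$, and a subsequence along which each selection converges. Suppose that the first $k-1$ limits form a noiseless run. They are distinct, so their Gram matrix is invertible. The residual correlations then converge uniformly to those of that run, and the $k$-th limit maximizes its score. By induction, the limits form a noiseless run, which returns $S$. ∎

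## IV. Special Case of Stationary Time Series

Consider mean-shifts in noise with a known nonsingular covariance matrix $\Sigma$. The natural version of `gkCPD` uses generalized least squares and projects out the unknown baseline. If $\nabla$ is the differencing matrix, the resulting squared norm is

$$\min_{b\in\mathbb R}\,(v-b\mathbf 1)^\top\Sigma^{-1}(v-b\mathbf 1)=(\nabla v)^\top(\nabla\Sigma\nabla^\top)^{-1}(\nabla v).$$

Differencing turns steps into coordinate vectors. The Gram matrix of the steps is therefore the inverse covariance matrix of the differenced noise. The same holds for changes in the slope of a continuous piecewise linear signal, with second differences and an affine baseline. Both models are covered by the next result.

**Theorem 3.** *Let $c$ be a real autocovariance sequence whose matrices $Q_n=[c(i-j)]_{1\le i,j\le n}$ are nonsingular. Consider $n$ atoms with Gram matrix $Q_n^{-1}$. If*

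$$\sum_{h\neq0}|c(h)|\le c(0),\tag{4}$$

*then for every $n$ these atoms, scaled to unit norm, form an exact dictionary. If (4) fails, then for all large $n$ no rescaling of them is exact.*

**Corollary 1.** *Let the criterion be whitened by a stationary autocovariance $\gamma$ with nonsingular covariance matrices.*

*(a) Greedy detection of mean-shifts with unit-norm atoms is exact for all signal lengths if and only if $\gamma$ is convex on $\{0,1,2,\dots\}$. Otherwise, no weighting is exact on sufficiently long signals.*

*(b) For changes in slope, no weighting is exact on sufficiently long signals, whatever $\gamma$ is.*

White noise gives `gkCPD`. Convexity also holds for AR(1) noise with a positive coefficient, for long-memory FARIMA$(0,d,0)$ noise with $0<d<1/2$, and for independent sums of these. It fails for oscillating autocovariances.

## V. Discussion

Exactness is a property of noiseless signals. Theorem 1(b) and Proposition 1 give stability, but they are not minimax statements. Like the bound in [1], Theorem 1(b) only controls the distance from each estimate to the true set. All results assume that the maximization in (2) is carried out exactly.

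Theorem 1 is most relevant when the dictionary can be designed, for instance through the choice of a kernel. In the plane, part (a) applies, and Theorem 2 rules out an exponent that works for all $K$. We have not determined the optimal order of the exponent in that case.

## VI. Conclusion

Greedy change-point detection succeeds because its dictionary obeys a maximum principle. For a bounded number of events, such a principle is available in every dimension, with an exponent of order $1/K$. For an unbounded number of events and continuous dictionaries on compact metric spaces, it is available precisely in dimension at most one.

## Appendix A: Exponential Kernels

The positive parts of Theorems 1 and 2 share one lemma. Let $R$ be a symmetric nonnegative function on $\Theta^2$ that vanishes exactly on the diagonal. Given a finite set $S$, distinct points $x,y\notin S$, and $s,t\in S$, put

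$$D_x(s,t):=R(t,y)-R(t,s)-R(x,y)+R(x,s),\qquad D_\infty(s,t):=R(t,y)-R(t,s).$$

We say that $R$ has *property $(A_K)$* if, for all such $S,x,y$ with $1\le|S|\le K$, including $x=\infty$, and all $\mu\in[0,\infty)^S$,

$$\max_{s\in S}\ \sum_{t\in S}\mu_tD_x(s,t)\ge0.$$

**Lemma 2.** *If $R$ has property $(A_K)$ and $G=e^{-R}$ is the Gram kernel of a dictionary, then this dictionary is $K$-exact. Moreover, $\lambda(\cdot|S)\ge0$ for $|S|\le K$.*

*Proof.* We first prove nonnegativity by induction on $|S|$. It is clear for one point. Suppose that it holds for a set $S$ with $|S|<K$. Take distinct $x,y\notin S$, and set $\mu_t=\lambda_t(x|S)G(t,y)\ge0$. For each $s\in S$ we have $G(x,s)=\sum_t\lambda_t(x|S)G(t,s)$. Multiplying by $G(x,y)/G(x,s)$ and substituting in the definition of $C_S$ gives

$$C_S(x,y)=\sum_t\mu_t\big(e^{D_x(s,t)}-1\big)\ge\sum_t\mu_tD_x(s,t).$$

By $(A_K)$, $C_S(x,y)\ge0$. By (3), $\lambda_y(x|S\cup\{y\})=C_S(x,y)/C_S(y,y)\ge0$. Any element of a set of size $|S|+1$ can play the role of $y$, which completes this induction.

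Next we prove by induction that $q:=G_S^{-1}\mathbf 1$ has positive entries and that

$$m_S(y):=1-\sum_t\lambda_t(y|S)>0\qquad(y\notin S).$$

For one point, $q=1$. Suppose that $q>0$ and $|S|\le K$, and set $\mu_t=q_tG(t,y)>0$. Then $\sum_t\mu_t=1-m_S(y)$. Since $\sum_tq_tG(t,s)=1$ for each $s\in S$,

$$m_S(y)=\sum_t\mu_t\big(e^{D_\infty(s,t)}-1\big)>\sum_t\mu_tD_\infty(s,t).\tag{5}$$

The inequality is strict because $D_\infty(s,s)\ne0$. Hence $m_S(y)>0$. By (3), the entry $y$ of $G_{S\cup\{y\}}^{-1}\mathbf 1$ equals $m_S(y)/C_S(y,y)>0$, which completes the second induction. Lemma 1 now applies. ∎

## Appendix B: Proof of Theorem 1

The key step is to choose the point $s$ in $(A_K)$ according to its relative distances to $x$ and $y$.

**Lemma 3.** *Let $R=\rho^p$ with $0<p\le1/4$, let $x,y\notin S$ be distinct, and let $\mu\ge0$. Put $w(t)=\rho(x,t)/\rho(y,t)$, and let $s$ maximize $\mu_tw(t)^{1/4}$ over $t\in S$. With $\ell=\min\{\rho(x,s),\rho(y,s)\}$,*

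$$\sum_t\mu_tD_x(s,t)\ge(1-11p|S|)\,\mu_s\ell^p.$$

*The same holds for $x=\infty$, with $w(t)=1/\rho(y,t)$ and $\ell=\rho(y,s)$.*

*Proof.* The function $g(u,v)=(u+v)^p-u^p$ decreases in $u$. Write $z=v/u$. If $z\le1$, concavity gives $g\le pv^pz^{1-p}\le pv^pz^{1/2}$. If $z\ge1$, convexity in $p$ gives $g\le4pu^p((1+z)^{1/4}-1)\le4pu^pz^{1/4}$. In both cases,

$$g(u,v)\le4p\min(u,v)^p\min(z,z^2)^{1/4}.\tag{6}$$

Let $L=\max\{\rho(x,s),\rho(y,s)\}$. The triangle inequality and the case $z\le1$ give

$$D_x(s,s)\ge\ell^p-g(L,\ell)\ge(1-p)\ell^p.$$

Now let $t\ne s$. Denote by $u\le U$ the two distances $\rho(x,s),\rho(y,t)$, and by $v\le V$ the two distances $\rho(x,t),\rho(y,s)$. By the triangle inequality, one of $\rho(s,t),\rho(x,y)$ is at most $u+v$ and the other is at most $U+v$. Hence

$$-D_x(s,t)\le g(u,v)+g(U,v)\le2g(u,v).$$

Going around the cycle $x,s,y,t$ gives $U\le u+v+V\le u+2V$. Therefore

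$$\frac{w(t)}{w(s)}=z\,\frac VU\ge\frac{z^2}{1+2z}\ge\frac{\min(z,z^2)}3.$$

Since $\min(u,v)\le\ell$ and $8\cdot3^{1/4}<11$, inequality (6) yields

$$-\mu_tD_x(s,t)\le11p\,\ell^p\mu_t\big(w(t)/w(s)\big)^{1/4}\le11p\,\ell^p\mu_s.$$

Summing over $t$ proves the claim. For $x=\infty$, adjoin to $S\cup\{y\}$ a point at the same large distance from all its elements. ∎

*Proof of (a).* Lemma 3 gives property $(A_K)$, and Lemma 2 concludes. ∎

*Proof of (b).* Write $y=\hat\theta_k$ and $\beta=\beta_k$, and let $A$ be the set of earlier selections. We may assume that $y\notin S$ and $\beta\ge4\eta$, since otherwise the bound is trivial. Also $y\notin A$, because $\beta>0$. Lemma 2 applies to sets of size up to $2K$, and so to $F=S\cup A$.

Let $f$ be the correlation of the noiseless signal after the atoms of $A$ are projected out. Since $\|\lambda(\theta|A)\|_1\le1$, the observed residual correlation is within $2\eta$ of $f$ everywhere. Moreover, $f$ vanishes on $A$, and $f(y)=\sum_{s\in F}\lambda_s(y|F)f(s)$. For $s\in S$, composing projections gives

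$$\lambda_s(y|S)=\lambda_s(y|F)+\sum_{t\in F\setminus S}\lambda_t(y|F)\lambda_s(t|S)\ge\lambda_s(y|F).$$

With $m=m_S(y)$, it follows that $\beta-2\eta\le(\beta+2\eta)(1-m)$. Hence $m/(1-m)\le8\eta/\beta$.

Now apply Lemma 3 to (5), where the weights $\mu_t$ sum to $1-m$. All distances are at most $1$, so the chosen point $s$ satisfies $\mu_s\ge\rho(y,s)^{1/4}(1-m)/K$. Since $1-11pK\ge1/2$ and $p+1/4\le1/3$,

$$m\ge(1-m)\,\rho(y,s)^{1/3}/(2K).$$

The two bounds together give the result. ∎

*Proof of (c).* Let $S$ consist of $K$ independent uniform points on a two-dimensional sphere of radius $r$ centered at $0$. Then $\lambda(0|S)=\kappa(r)G_S^{-1}\mathbf 1$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\kappa(r)<\frac1{\mathbf 1^\top G_S^{-1}\mathbf 1}\le\frac{\mathbf 1^\top G_S\mathbf 1}{K^2}.$$

Put $V=1-\kappa$, which is positive on $(0,\infty)$ by linear independence. Taking expectations,

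$$V(r)\ge(1-1/K)\,\mathbb E\,V(rX),$$

where the chord length $X$ has density $x/2$ on $[0,2]$. Note that $\mathbb E\ln X=\ln2-1/2>1/6$.

For independent copies $X_i$, the process $(1-1/K)^nV(rX_1\cdots X_n)$ is a nonnegative supermartingale. Let $r<1$, and stop at the first time $\tau$ when $rX_1\cdots X_n\ge1$. The stopped product lies in $[1,2]$, and Wald's identity gives $\mathbb E\tau\le6\ln(2/r)$. By optional stopping and Jensen's inequality,

$$V(r)\ge e^{-\mathbb E\tau/(K-1)}\min_{[1,2]}V\ge(r/2)^{6/(K-1)}\min_{[1,2]}V.\qquad∎$$

## Appendix C: Proof of Theorem 2

### A. The Obstruction

Let $\mathcal F$ be the space of functions $\theta\mapsto\langle v|a_\theta\rangle$, $v\in E$. These functions are continuous. For finite $F$, put $\mathcal E_F(f)=f_F^\top G_F^{-1}f_F$, where $f_F$ is the restriction of $f$ to $F$. We use two classical facts.

- A function $f$ belongs to $\mathcal F$ if and only if $\|f\|^2:=\sup_F\mathcal E_F(f)<\infty$ [20].
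- A compact metric space has dimension at most one if every continuous map from it to $\mathbb R^2$ is a uniform limit of continuous maps that omit the origin. A finite union of closed sets of dimension at most one also has dimension at most one [21, Chs. III and VI].

By Lemma 1, $G_F^{-1}$ is diagonally dominant. Hence there are $c_{xy},k_x\ge0$ and signs $\sigma_{xy}$ such that

$$\mathcal E_F(f)=\sum_{\{x,y\}\subset F}c_{xy}\big(f(x)-\sigma_{xy}f(y)\big)^2+\sum_{x\in F}k_xf(x)^2.\tag{7}$$

*Step 1: for $f_1,f_2\in\mathcal F$, the image of $\Phi=(f_1,f_2)$ has zero area.* Fix $0<\alpha<b$. Let $u:\mathbb R^2\to[0,1]$ equal $1$ for $|v|\le\alpha$, $0$ for $|v|\ge b$, and $\ln(b/|v|)/\ln(b/\alpha)$ in between. Then $\|\nabla u\|_2^2=2\pi/\ln(b/\alpha)$. For $z\in\mathbb R^2$, define the odd function $\psi_z(v)=u(v-z)-u(-v-z)$. The bound $\|u(\cdot+h)-u\|_2\le|h|\,\|\nabla u\|_2$ gives

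$$\int|\psi_z(v)-\psi_z(v')|^2dz\le4\|\nabla u\|_2^2\,|v-v'|^2.$$

Apply this to each term of (7), with $v=\Phi(x)$ and either $v'=\sigma_{xy}\Phi(y)$ or $v'=0$. Since $\psi_z$ is odd,

$$\int\mathcal E_F(\psi_z\circ\Phi)\,dz\le\frac{8\pi(\|f_1\|^2+\|f_2\|^2)}{\ln(b/\alpha)}.\tag{8}$$

Choose $F$ so that $\Phi(F)$ is an $\alpha$-net of $\Phi(\Theta)$. If $z\in\Phi(\Theta)$ and $|z|>b$, then $\psi_z(\Phi(x))=1$ for some $x\in F$. By Cauchy–Schwarz, $f(x)^2\le G(x,x)\mathcal E_F(f)$ for every function $f$. The integrand of (8) is therefore at least $1/\max_\theta G(\theta,\theta)$ at every such $z$. Letting $\alpha\to0$ and then $b\to0$ proves the claim.

*Step 2: $\mathcal F$ is locally dense.* By (7), $\mathcal F$ is stable under odd, locally Lipschitz functions of finitely many of its elements. Fix $\theta_0$. Clipping $2G(\cdot,\theta_0)/G(\theta_0,\theta_0)$ to $[-1,1]$ gives a function $g\in\mathcal F$ that equals $1$ on a closed neighborhood $N$ of $\theta_0$. For $f_1,f_2\in\mathcal F$, the product $f_1f_2g$ belongs to $\mathcal F$.

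The restrictions of $\mathcal F$ to $N$ thus form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, this algebra is dense in $C(N)$. So every continuous map $N\to\mathbb R^2$ is a uniform limit of maps whose images have zero area. Arbitrarily small translates of these maps omit the origin. Hence $N$ has dimension at most one. Finitely many such sets cover $\Theta$, which proves (a). ∎

### B. The Construction

A *network* is a finite connected graph $\Gamma$ whose edges are segments of positive length, together with a marked point $o$. Its Green function $g_\Gamma$ is the reproducing kernel of the energy $\int_\Gamma(f')^2$ on continuous functions that vanish at $o$. It is continuous and nonnegative. We use standard facts on electrical networks [16], with lengths as resistances.

A *network kernel* on $\Theta$ is a kernel $J(x,y)=g_\Gamma(\pi x,\pi y)$, where $\pi:\Theta\to\Gamma$ is continuous. The next lemma separates more points and pushes the diagonal towards $1$.

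**Lemma 4.** *Let $\Theta$ have dimension at most one, let $J$ be a network kernel with diagonal below $1$, and let $\alpha>0$. There are a network kernel $J'$, with map $\pi'$, and a positive semidefinite kernel $W$ such that*

- *$\|J'-J-W\|_\infty\le\alpha$;*
- *$1-\alpha<J'(x,x)<1$ for all $x$;*
- *$\pi'x\ne\pi'y$ whenever $\rho(x,y)\ge\alpha$.*

*Proof.* Subdivide $\Gamma$ finely. Cover $\Theta$ by finitely many nonempty open sets of diameter below $\alpha$, with no point in more than two of them, and with each set mapped by $\pi$ into the open star of a vertex. The nerve $N$ of this cover is a graph. A partition of unity gives a continuous map $q:\Theta\to N$ that separates points at distance at least $\alpha$.

Sending each set to its vertex defines a piecewise linear map $\psi:N\to\Gamma$. If the subdivision is fine enough, then $g_\Gamma(\psi q\,\cdot,\psi q\,\cdot)$ is within $\alpha/2$ of $J$, and

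$$b(z):=1-g_\Gamma(\psi z,\psi z)>0\qquad(z\in N).$$

Let $\Delta\ge2$ bound the degrees of $N$.

Cut each edge of $N$ into $M$ equal pieces. Form a network $\Gamma'$ from the disjoint union of $\Gamma$ and $N$ as follows. Join each vertex $v$ of the subdivided $N$ to $\psi v$ by a new edge, called a rung, of length $b(v)/4$. Give each piece the length $b(v)/4$, where $v$ is one of its ends.

Let $w$ be the Green function of $\Gamma'$ for functions that vanish on all of $\Gamma$. Let $h_z$ be the distribution of the point where Brownian motion started at $z$ first hits $\Gamma$. Every function splits orthogonally into a part that vanishes on $\Gamma$ and a part that is harmonic off $\Gamma$. Hence

$$g_{\Gamma'}(z,z')=w(z,z')+\iint g_{\Gamma'}\,dh_z\,dh_{z'}.\tag{9}$$

Three estimates hold as $M\to\infty$, uniformly on $N$.

First, a function on $\Gamma$ can be extended by constants on the rungs and linearly on the pieces. The map $\psi$ sends the pieces to segments of length $\mathcal O(1/M)$ with bounded overlap. By Cauchy–Schwarz, the extension multiplies the energy by at most $1+\mathcal O(1/M)$. Restriction to $\Gamma$ never increases the energy, so $g_{\Gamma'}\to g_\Gamma$ uniformly on $\Gamma^2$.

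Second, the walk on the vertices of $N$ crosses a rung at each step with a probability that is bounded below independently of $M$. So $h_z$ concentrates at $\psi z$, and (9) becomes

$$g_{\Gamma'}(z,z')=g_\Gamma(\psi z,\psi z')+w(z,z')+o(1).$$

Third, $w(z,z)$ is the resistance between $z$ and the set $\Gamma$. The path through the nearest rung shows that $w(z,z)\le b(z)/2+o(1)$. For a lower bound, take the function equal to $1$ on a piece containing $z$ (or at $z$, if it is isolated in $N$) that decreases linearly to $0$ along the at most $2\Delta$ adjacent edges. Its energy is at most $8\Delta/b(z)+o(1)$, so $w(z,z)\ge b(z)/(8\Delta)-o(1)$.

For large $M$, the new deficit $b'(z)=1-g_{\Gamma'}(z,z)$ therefore satisfies $0<b'\le(1-1/(9\Delta))\,b$. Repeat the operation with a fresh copy of $N$, taking for $\psi$ the inclusion of $N$ in $\Gamma'$. The bound $\Delta$ is unchanged, so a number of repetitions known in advance makes the deficit smaller than $\alpha$. Choose each $M$ so that the errors add up to at most $\alpha/2$. Finally, let $\pi'$ be the map $q$ into the last copy of $N$, and let $W$ be the sum of the kernels $w$, pulled back by $q$. ∎

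*Proof of (b).* Start from $J_0=0$, and obtain $J_n$ from $J_{n-1}$ by Lemma 4 with parameter $\alpha_n$. The effective resistance

$$R_n(x,y)=J_n(x,x)+J_n(y,y)-2J_n(x,y)$$

is bounded below by some $r_n>0$ on the compact set $\{\rho\ge\alpha_n\}$. Choose the parameters inductively so that $\alpha_n\le2^{-n}$ and $\tau_n:=\sum_{j>n}\alpha_j<r_n/4$.

For $m>n$, the difference $J_m-J_n$ is within $\tau_n$ of a positive semidefinite kernel. The diagonal of that kernel is at most $\alpha_n+\tau_n$, and this bounds all its entries in absolute value. Hence $J_n$ converges uniformly to a continuous positive semidefinite kernel $J$ with unit diagonal.

The function $R=2-2J$ satisfies $R\ge R_n-4\tau_n$ for all $n$, so it is positive off the diagonal. It is also a squared Hilbert distance. Thus $G=e^{-R}$ is a Gaussian kernel evaluated at distinct points, and it is the Gram kernel of a continuous unit-norm dictionary.

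By Lemma 2, it remains to check $(A_K)$ for every $K$. It suffices to find a probability $\nu$ on $S$ with $\sum_s\nu_sD_x(s,t)\ge0$ for all $t\in S$. We work in the $n$-th network, where the finitely many points involved have distinct images once $n$ is large.

Let $x\neq\infty$, and let $\nu$ be the hitting distribution of $S$ from $y$. Up to an additive constant, $R_n(t,\cdot)-R_n(x,\cdot)$ is twice the voltage of a unit current from $x$ to $t$. It is superharmonic off $S$, so its value at $y$ is at least its $\nu$-average. A subsequential limit of these measures $\nu$ gives the required inequality for $R$.

Let $x=\infty$, and let $\nu'$ be the hitting distribution of $S$ from $y$ for the motion killed at $o$. Then $J_n(t,y)=\sum_s\nu'_sJ_n(t,s)$ for $t\in S$. Add mass to $\nu'$ to obtain a probability $\nu$ on $S$. Since $J_n\ge0$, we get $J_n(t,y)\le\sum_s\nu_sJ_n(t,s)$. In a subsequential limit, this reads $\sum_s\nu_sD_\infty(s,t)\ge0$. ∎

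## Appendix D: Proofs for Section IV

*Proof of Theorem 3.* Normalize $c(0)=1$. For $h\ne0$, write $c(h)=-\sigma_hp_h$ with $p_h\ge0$ and $\sigma_h=\pm1$. Let $I=\{1,\dots,n\}$. Divide atom $x$ by $w_x>0$, and set $w=0$ outside $I$. The inverse Gram matrix becomes $[w_xc(x-y)w_y]$. It is strictly diagonally dominant if and only if

$$w_x>\sum_{h\neq0}p_hw_{x+h}\qquad(x\in I).\tag{10}$$

By Lemma 1, this condition is necessary for exactness. It is also sufficient. Indeed, the amplitudes of a residual are obtained by applying the inverse Gram matrix to its correlations. Under (10), the amplitude is therefore nonzero wherever the score attains a positive maximum, so only true events are selected.

Suppose that (10) holds for some $w$. The nonnegative symmetric matrix $[p_{x-y}]$, with zero diagonal, then has spectral radius below $1$. Testing it on $\mathbf 1$ gives $\sum_{0<|h|<n}(1-|h|/n)p_h<1$. If (4) fails, this is false for all large $n$.

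Now assume (4), and put $k=1-\sum_{h\neq0}p_h\ge0$. Let $\phi$ be a centered Gaussian vector on $I$ with covariance $Q_n^{-1}$, extended by zero to $\mathbb Z$. Unit-norm atoms correspond to $w_x^2=\mathbb E\phi_x^2$. Define the local energy

$$e_x^I=\sum_{h\neq0}p_h\,\mathbb E(\phi_x-\sigma_h\phi_{x+h})^2+k\,\mathbb E\phi_x^2.$$

The diagonal of $Q_nQ_n^{-1}$ gives $\sum_hp_h\sigma_h\mathbb E\phi_x\phi_{x+h}=w_x^2-1$. Hence

$$e_x^I=2-w_x^2+\sum_{h\neq0}p_hw_{x+h}^2.\tag{11}$$

We claim that $e^I_x\le2$. Enlarging $I$ increases the covariance of $\phi$ in the semidefinite order, so it cannot decrease $e_x^I$. By translation invariance, an interval $I'$ of length $n'>n$ contains at least $n'-n$ points $x'$ with $e_{x'}^{I'}\ge e_x^I$. On the other hand, for the field on $I'$,

$$\phi^\top Q_{n'}\phi=\frac12\sum_{x'\in\mathbb Z}\sum_{h\neq0}p_h(\phi_{x'}-\sigma_h\phi_{x'+h})^2+k\sum_{x'}\phi_{x'}^2$$

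has expectation $n'$, so $\sum_{x'\in I'}e^{I'}_{x'}\le2n'$. Letting $n'\to\infty$ proves the claim.

Let $P=\sum_{h\ne0:\,x+h\in I}p_h\le1$. By Cauchy–Schwarz and (11),

$$\Big(\sum_{h\neq0}p_hw_{x+h}\Big)^2\le P\,(w_x^2+e_x^I-2).$$

This proves (10) if $P<1$. If $P=1$, we must show that $e_x^I<2$.

In that case $c$ has a largest nonzero lag $m\ge1$. Extend $I$ by $m$ points on each side to obtain $I'$. The field on $I'$ is, in distribution, the field on $I$ plus an independent centered Gaussian vector. The support of that vector is the space of all $u\in\mathbb R^{I'}$ such that $\sum_hc(h)u_{t+h}=0$ for $t\in I$. This recurrence has order $2m$, so any $2m$ consecutive values of a solution can be prescribed. In particular, some solution has $u_x\ne\sigma_mu_{x+m}$. Hence $e_x^I<e_x^{I'}\le2$. ∎

*Proof of Corollary 1.* (a) Put $d(h)=\gamma(h)-\gamma(h+1)$. The differenced noise has $c(0)=2d(0)$ and $c(h)=d(h)-d(h-1)$ for $h\ge1$. Condition (4) reads

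$$\sum_{h\ge1}|d(h)-d(h-1)|\le d(0).$$

If this holds, or if $\gamma$ is convex, then $d(h)$ has a limit. That limit is $0$ because $\gamma$ is bounded. The condition is therefore equivalent to $d$ being nonincreasing, that is, to the convexity of $\gamma$.

(b) Let $c$ be the autocovariance of the twice-differenced noise, and suppose that (4) holds. Then $f(\omega)=\sum_hc(h)\cos(h\omega)$ is continuous, and $\int_{-\pi}^{\pi}f(\omega)\,\omega^{-4}d\omega<\infty$ because $\gamma(0)<\infty$. Hence $f(0)=0$. Together with (4), this forces

$$f(\omega)=\sum_{h\ne0}|c(h)|\,(1-\cos h\omega).$$

So $f(\omega)$ is at least a positive multiple of $\omega^2$ near $0$, and the integral diverges. This contradiction shows that (4) fails. ∎
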